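\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Zc}{\boldsymbol{\zeta}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tp}{Tp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Local setpoint control of bilinear systems from noisy data: a short proof by substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisoffi, Steeman and De Persis gave matrix inequalities for designing an affine controller for an unknown bilinear system, from full-rank data whose noise obeys an energy bound. When feasible, these inequalities guarantee local asymptotic stability with an ellipsoidal estimate of the basin of attraction. What is stabilized is the setpoint if its equilibrium input is known (in continuous or discrete time), and an ellipsoid around the setpoint otherwise (in continuous time). We give a short, self-contained proof of these three theorems, with the inequalities unchanged. Each inequality is evaluated at one explicit vector, and the required estimate is read off the result.
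\end{abstract}

\section{Introduction}

Noisy measurements do not determine a dynamical system, but a bound on the noise confines the system to a set. A controller can then be certified by a matrix inequality that involves only the data and enforces the decrease of a Lyapunov function for each system in that set \cite{vanwaarde,petersenDD}. For bilinear systems, the certificate must also account for the product of input and state. If no equilibrium input is known for the desired setpoint, it must account for an unknown constant drift as well.

Bisoffi, Steeman and De Persis \cite{source} obtained such certificates. Their Theorems~1 and~2 treat a known equilibrium input, and their Theorem~3 treats an unknown one. The proofs start from the Lyapunov condition and eliminate the uncertain quantities one at a time, through a chain of intermediate matrix inequalities. We show that no intermediate matrix inequality is needed. For instance, at a suitable vector, the quadratic form of the negative semidefinite matrix in \cite[Thm.~3]{source} \emph{equals}
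\begin{equation*}
\dot V - sV - \tau_\gamma |\xi|^2 + \lambda (1-V)|u-\bar u|^2 + \Lambda z^\top D z .
\end{equation*}
Here $V$ is the Lyapunov function, $2z$ is its gradient, $\xi$ is the drift, $D \succeq 0$ is the slack in the noise bound, and $\lambda,\Lambda>0$. The last two terms are nonnegative where $V\le 1$. Hence $\dot V \le sV+\tau_\gamma|\xi|^2$ there, and the rest is a scalar argument.

\emph{Related literature.}
The design conditions and the three theorems are due to \cite{source}, and we are not aware of another proof of them. Treating the state in the bilinear term as a bounded uncertainty, to be removed by Petersen's lemma \cite{petersen}, appears in \cite{khlebnikov} for known models and in \cite{bilinear2020} for data. A related data-based condition is verified in \cite[Thm.~1]{lin} by Schur complements and Petersen's lemma.

The ingredients of our proof are known. Lemma~\ref{lem:data} is the completion of squares in \cite[\S 2.3]{petersenDD}. Evaluating a matrix inequality at a vector of signals and discarding terms of known sign is the elementary direction of the S-procedure \cite[\S 2.6.3]{boyd}. It is used for bilinear systems in the proof of \cite[Thm.~8]{strasser}, after two Schur complements and the dualization lemma, and our Kronecker-product computation is akin to that in \cite[Prop.~2]{strasser}. The scalar inequality for $\dot V$ is classical for bounded inputs \cite[p.~83]{boyd}.

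\emph{Contribution.}
We exhibit vectors at which the inequalities of \cite{source}, exactly as they stand, give the desired estimates. This proves \cite[Thms.~1--3]{source} under their original hypotheses: full-rank data, an energy bound on the noise, and feasibility of the programs. The proof needs no Petersen's lemma, no Schur complement, and no parametrization of the systems consistent with data. Remarks~\ref{rem:known} and~\ref{rem:unknown} compare the two arguments.

\emph{Structure.}
The setting is in Section~\ref{sec:data}. The equilibrium input is known in Section~\ref{sec:known} and unknown in Section~\ref{sec:unknown}. Theorems are numbered as in \cite{source}.

\emph{Notation.}
We write $(a_1,\dots,a_k)$ for the column that stacks $a_1,\dots,a_k$, $|\cdot|$ for the Euclidean norm, and $\Tp F := F+F^\top$. A block $\star$ is determined by symmetry. The Kronecker product $\otimes$ is bilinear and satisfies $(F\otimes G)(a\otimes b)=Fa\otimes Gb$.

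\section{Data, control problem, preliminary identities}
\label{sec:data}

The plant has state $x\in\real^n$, input $u\in\real^m$ and dynamics
\begin{equation}
\label{sys}
x^\circ = A_\star x + B_\star u + C_\star(u\otimes x) + d_\star = Z_\star^\top w(x,u),
\qquad w(x,u):=(x,\,u,\,u\otimes x,\,1),
\end{equation}
where $x^\circ$ means $\dot x$ in continuous time and $x^+$ in discrete time. The matrix $Z_\star^\top:=[A_\star~B_\star~C_\star~d_\star]$ is unknown. An experiment provides $T$ samples of $x^\circ$ and of $w(x,u)$, which form the columns of $X_1$ and $W_0$. They obey
\begin{equation*}
X_1 = Z_\star^\top W_0 + E_0, \qquad E_0E_0^\top \preceq \Xi\Xi^\top,
\end{equation*}
with $E_0$ unknown and $\Xi$ known. Thus $Z_\star^\top$ belongs to the set of dynamics consistent with data,
\begin{equation*}
\mathcal{C} := \{ Z^\top \colon (X_1-Z^\top W_0)(X_1-Z^\top W_0)^\top \preceq \Xi\Xi^\top \}.
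\end{equation*}
As in \cite{source}, noise acts only during the experiment, and the following holds throughout.

\begin{assumption}
\label{ass:rank}
The rows of $W_0$ are linearly independent.
\end{assumption}

The data enter the design through the same matrices as in \cite{source},
\begin{equation*}
\mb{A} := W_0W_0^\top \succ 0, \qquad
\Zc := \mb{A}^{-1}W_0X_1^\top, \qquad
\mb{Q} := \Zc^\top\mb{A}\Zc - X_1X_1^\top + \Xi\Xi^\top .
\end{equation*}

\begin{problem}
Given a setpoint $\bar x$, use the data to choose a feedback
\begin{equation}
\label{law}
u = K(x-\bar x)+\bar u
\end{equation}
that makes $\bar x$, or an ellipsoid centered at $\bar x$, locally asymptotically stable, and give a subset of the basin of attraction.
\end{problem}

We first rewrite the closed loop. Let $P=P^\top\succ0$, $Y\in\real^{m\times n}$ and $K=YP^{-1}$. For a state $x$ and the input $u$ in \eqref{law}, set
\begin{equation*}
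z:=P^{-1}(x-\bar x), \qquad v:=Yz=u-\bar u, \qquad q:=v\otimes z, \qquad
V=V(x):=(x-\bar x)^\top P^{-1}(x-\bar x)=z^\top Pz,
\end{equation*}
and abbreviate
\begin{equation*}
w:=w(x,u), \qquad \bar w:=w(\bar x,\bar u), \qquad
M:=\bmat{P\\ Y\\ (I_m\otimes\bar x)Y+(\bar u\otimes I_n)P\\ 0}, \qquad
N:=\bmat{0\\ 0\\ I_m\otimes P\\ 0},
\end{equation*}
where the block rows of $M$ and $N$ match those of $w$. Since $u\otimes x-\bar u\otimes\bar x = v\otimes\bar x+\bar u\otimes Pz+v\otimes Pz$ and $(I_m\otimes P)q=v\otimes Pz$, we have
\begin{equation}
\label{kron}
Mz+Nq = w-\bar w, \qquad q^\top(I_m\otimes P)q = V|v|^2 .
\end{equation}

For $c>0$, let $\B_c:=\{x \colon V(x)\le c\}$. In continuous time, if $\dot V<0$ wherever $V=c$, then $\B_c$ is forward invariant. Indeed, a solution going from $\B_c$ to a point outside would have $\dot V\ge0$ at its last instant in $\B_c$. Since $\B_c$ is compact, solutions starting in it then exist for all $t\ge0$.

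All we need to know about $\mathcal{C}$ is the next lemma.

\begin{lemma}
\label{lem:data}
For each $Z^\top\in\mathcal{C}$, the matrix $H:=\mb{A}^{1/2}(Z-\Zc)$ satisfies
\begin{equation}
\label{HD}
\Zc+\mb{A}^{-1/2}H = Z, \qquad D:=\mb{Q}-H^\top H\succeq0 .
\end{equation}
In particular, $\mb{Q}\succeq0$ and $\mb{Q}^{1/2}$ is well defined.
\end{lemma}
\begin{proof}
The equality is the definition of $H$. For $E:=X_1-Z^\top W_0$, the relation $W_0X_1^\top=\mb{A}\Zc$ gives $EE^\top = X_1X_1^\top-\Zc^\top\mb{A}\Zc+H^\top H$. Hence $D=\Xi\Xi^\top-EE^\top\succeq0$.
\end{proof}

\section{Setpoint control with known equilibrium input}
\label{sec:known}

In continuous time, the design of \cite{source} rests on the matrix
\begin{equation*}
L_{\mathrm c}:=\bmat{
\Tp(M^\top\Zc) & \star & \star & \star & \star\\
N^\top\Zc & -\lambda(I_m\otimes P) & \star & \star & \star\\
\lambda Y & 0 & -\lambda I & \star & \star\\
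\mb{A}^{-1/2}M & \mb{A}^{-1/2}N & 0 & -\Lambda I & \star\\
\Lambda\mb{Q}^{1/2} & 0 & 0 & 0 & -\Lambda I},
\end{equation*}
with scalars $\lambda$ and $\Lambda$. This matrix does not depend on the unknown system, but the vector at which we evaluate it may. Below, the entry $Hz$ corrects the estimate $\Zc$ to $Z$, and the entry $q$ restores the quadratic part of the closed loop.

\begin{lemma}
\label{lem:identity}
Let $Z^\top\in\mathcal{C}$ and $\bar u\in\real^m$ be arbitrary, and let $\xi:=Z^\top\bar w$. For $\dot x=Z^\top w$ and each $x$, the vector $\theta:=(z,\,q,\,v,\,Hz,\,\mb{Q}^{1/2}z)$ satisfies
\begin{equation}
\label{identity}
\theta^\top L_{\mathrm c}\theta = \dot V-2z^\top\xi+\lambda(1-V)|v|^2+\Lambda z^\top Dz .
\end{equation}
\end{lemma}
\begin{proof}
Group the blocks that contain $M$ or $N$, those that contain $\lambda$, and those that contain $\Lambda$:
\begin{equation}
\label{expansion}
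\begin{aligned}
\theta^\top L_{\mathrm c}\theta
={}& 2(Mz+Nq)^\top(\Zc+\mb{A}^{-1/2}H)z\\
&+\lambda\big(2v^\top Yz-|v|^2-q^\top(I_m\otimes P)q\big)\\
&+\Lambda\big(2z^\top\mb{Q}z-z^\top\mb{Q}z-|Hz|^2\big).
\end{aligned}
\end{equation}
By \eqref{kron} and \eqref{HD}, the first line is $2(w-\bar w)^\top Zz=2z^\top(\dot x-\xi)=\dot V-2z^\top\xi$. By $Yz=v$ and \eqref{kron}, the second is $\lambda(1-V)|v|^2$. The third is $\Lambda z^\top Dz$.
\end{proof}

\begin{theorem}[{\cite[Thm.~1]{source}}]
\label{thm:ct}
Consider \eqref{sys} in continuous time under Assumption~\ref{ass:rank}, and let $\bar u$ satisfy $Z_\star^\top\bar w=0$. Suppose that $P\succ0$, $Y$, $\lambda>0$, $\Lambda>0$ satisfy $L_{\mathrm c}\prec0$. Then \eqref{law} with $K=YP^{-1}$ makes $\bar x$ locally asymptotically stable, and the basin of attraction contains $\B_1$.
\end{theorem}
\begin{proof}
Choose $\alpha>0$ with $L_{\mathrm c}\preceq-\alpha\diag(P,0)$. For $Z=Z_\star$ we have $\xi=0$, so \eqref{identity} gives $\dot V\le\theta^\top L_{\mathrm c}\theta\le-\alpha V$ on $\B_1$. Hence $\B_1$ is forward invariant, and $V(x(t))\le e^{-\alpha t}V(x(0))$ whenever $x(0)\in\B_1$.
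\end{proof}

\subsection{Discrete time}

The same substitution works in discrete time, once the successor state is included in the vector.

\begin{theorem}[{\cite[Thm.~2]{source}}]
\label{thm:dt}
Consider \eqref{sys} in discrete time under Assumption~\ref{ass:rank}, and let $\bar u$ satisfy $Z_\star^\top\bar w=\bar x$. Suppose that $P\succ0$, $Y$, $\lambda>0$, $\Lambda>0$ satisfy
\begin{equation*}
L_{\mathrm d}:=\bmat{
-P & \star & \star & \star & \star & \star\\
\Zc^\top M & -P & \star & \star & \star & \star\\
0 & N^\top\Zc & -\lambda(I_m\otimes P) & \star & \star & \star\\
\lambda Y & 0 & 0 & -\lambda I & \star & \star\\
\mb{A}^{-1/2}M & 0 & \mb{A}^{-1/2}N & 0 & -\Lambda I & \star\\
0 & \Lambda\mb{Q}^{1/2} & 0 & 0 & 0 & -\Lambda I}\prec0 .
\end{equation*}
Then \eqref{law} with $K=YP^{-1}$ makes $\bar x$ locally asymptotically stable, and the basin of attraction contains $\B_1$.
\end{theorem}
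\begin{proof}
Take $Z=Z_\star$, $p:=P^{-1}(x^+-\bar x)$ and $\theta_{\mathrm d}:=(z,\,p,\,q,\,v,\,Hp,\,\mb{Q}^{1/2}p)$. Grouping the blocks as in \eqref{expansion},
\begin{align*}
\theta_{\mathrm d}^\top L_{\mathrm d}\theta_{\mathrm d}
&= -V-p^\top Pp+2(w-\bar w)^\top Zp+\lambda(1-V)|v|^2+\Lambda p^\top Dp\\
&= V(x^+)-V+\lambda(1-V)|v|^2+\Lambda p^\top Dp,
\end{align*}
because $Z^\top(w-\bar w)=x^+-\bar x=Pp$ and $p^\top Pp=V(x^+)$. Choose $\alpha\in(0,1)$ with $L_{\mathrm d}\preceq-\alpha\diag(P,0)$. Then $V(x^+)\le(1-\alpha)V(x)$ on $\B_1$, so solutions starting in $\B_1$ remain there and $V$ decays geometrically along them.
\end{proof}

\begin{remark}[Comparison with \cite{source}]
\label{rem:known}
Each of the two proofs in \cite{source} replaces the state in the bilinear term by an unstructured matrix and removes it by Petersen's lemma and a Schur complement. It then writes $Z=\Zc+\mb{A}^{-1/2}\Upsilon\mb{Q}^{1/2}$ with a contraction $\Upsilon$, which requires a factorization result when $\mb{Q}$ is singular \cite[Prop.~1]{petersenDD}. Finally, it removes $\Upsilon$ by Petersen's lemma and another Schur complement. Only the easy direction of Petersen's lemma is logically needed there, but using that direction alone leaves all of these stages in place. The expansion \eqref{expansion} replaces them all. On the other hand, the derivation in \cite{source} explains how the conditions are found and where they are conservative, which a verification does not.
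\end{remark}

\section{Setpoint control with unknown equilibrium input}
\label{sec:unknown}

We return to continuous time. Now the drift $\xi=Z^\top\bar w$ need not vanish. In \cite{source}, $\bar u$ is selected by minimizing $\gamma$ over $(\gamma,\bar u,\sigma)$ subject to
\begin{equation}
\label{lmi:drift}
\sigma>0, \qquad
\bmat{
-\gamma I_n & \star & \star & \star\\
\bar w^\top\Zc & -1 & \star & \star\\
0 & \mb{A}^{-1/2}\bar w & -\sigma I & \star\\
\sigma\mb{Q}^{1/2} & 0 & 0 & -\sigma I}\preceq0 .
\end{equation}

\begin{lemma}
\label{lem:drift}
If \eqref{lmi:drift} holds, then $|\xi|^2\le\gamma$ for each $Z^\top\in\mathcal{C}$.
\end{lemma}
\begin{proof}
Take a unit vector $a$ with $\xi^\top a=|\xi|$. Evaluating \eqref{lmi:drift} at $(a,\,|\xi|,\,Ha,\,\mb{Q}^{1/2}a)$ and using \eqref{HD},
\begin{equation*}
0\ge-\gamma+2|\xi|\,\bar w^\top(\Zc+\mb{A}^{-1/2}H)a-|\xi|^2+\sigma a^\top Da
=|\xi|^2-\gamma+\sigma a^\top Da\ge|\xi|^2-\gamma . \qedhere
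\end{equation*}
\end{proof}

\begin{theorem}[{\cite[Thm.~3]{source}}]
\label{thm:unknown}
Consider \eqref{sys} in continuous time under Assumption~\ref{ass:rank}. Let $(\gamma,\bar u,\sigma)$ satisfy \eqref{lmi:drift}, and let $\epsilon>0$ and $\eta\in(0,1)$. Suppose that $P\succ0$, $Y$, $s\in\real$, $\tau_\eta\ge0$, $\tau_\gamma\ge0$, $\lambda>0$, $\Lambda>0$ satisfy
\begin{subequations}
\begin{gather}
s+\tau_\eta\ge0, \qquad \tau_\eta(\eta-1)=\epsilon+s+\tau_\gamma\gamma, \label{main:scalar}\\
\bmat{
\Tp(M^\top\Zc)-sP & \star & \star & \star & \star & \star\\
I_n & -\tau_\gamma I_n & \star & \star & \star & \star\\
N^\top\Zc & 0 & -\lambda(I_m\otimes P) & \star & \star & \star\\
\lambda Y & 0 & 0 & -\lambda I & \star & \star\\
\mb{A}^{-1/2}M & 0 & \mb{A}^{-1/2}N & 0 & -\Lambda I & \star\\
\Lambda\mb{Q}^{1/2} & 0 & 0 & 0 & 0 & -\Lambda I}\preceq0 . \label{main:lmi}
\end{gather}
\end{subequations}
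Then \eqref{law} with $K=YP^{-1}$ makes the set $\B_\eta$ locally asymptotically stable, and the basin of attraction contains $\B_1$. The same holds with any $Z^\top\in\mathcal{C}$ in place of $Z_\star^\top$.
\end{theorem}
\begin{proof}
Fix $Z^\top\in\mathcal{C}$. The matrix in \eqref{main:lmi} is $L_{\mathrm c}$ with $-sP$ added to the first block and a second block row and column inserted. Evaluate it at $(z,\,\xi,\,q,\,v,\,Hz,\,\mb{Q}^{1/2}z)$. By \eqref{identity},
\begin{equation}
\label{main:identity}
\begin{aligned}
0&\ge\theta^\top L_{\mathrm c}\theta-sV+2z^\top\xi-\tau_\gamma|\xi|^2\\
&=\dot V-sV-\tau_\gamma|\xi|^2+\lambda(1-V)|v|^2+\Lambda z^\top Dz .
\end{aligned}
\end{equation}
Together with Lemma~\ref{lem:drift}, this gives
\begin{equation}
\label{decay}
\dot V\le sV+\tau_\gamma\gamma \qquad\text{on } \B_1 .
\end{equation}
By \eqref{main:scalar}, $\epsilon+s\eta+\tau_\gamma\gamma=(s+\tau_\eta)(\eta-1)\le0$. Since $\tau_\gamma\gamma\ge0$, this forces $s<0$, and therefore
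\begin{equation*}
\dot V\le s\eta+\tau_\gamma\gamma\le-\epsilon \qquad\text{wherever } \eta\le V\le1 .
\end{equation*}
So $\B_c$ is forward invariant for each $c\in[\eta,1]$. Every neighborhood of $\B_\eta$ contains such a $\B_c$ with $c>\eta$, which is itself a neighborhood of $\B_\eta$. This proves stability. Moreover, each solution starting in $\B_1$ reaches $\B_\eta$ by time $(1-\eta)/\epsilon$ and stays there. This proves attraction.
\end{proof}

\begin{remark}[Comparison with \cite{source}]
\label{rem:unknown}
Besides the stages in Remark~\ref{rem:known}, the proof of \cite[Thm.~3]{source} uses a third application of Petersen's lemma for the drift, an S-procedure with three multipliers followed by a reduction of one constraint to an equality, and a lemma on set stability that invokes \cite[Prop.~7.5]{goebel}. Here, their roles are played by Lemma~\ref{lem:drift}, the entry $\xi$ of the vector, and the nested ellipsoids $\B_c$.

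The statement in \cite{source} also assumes that $\mb{Q}\ne0$ and that $\gamma$ is minimal, and the proof above uses neither assumption. We do not reprove that the drift cannot vanish on all of $\mathcal{C}$ when $\mb{Q}\neq0$, or that \eqref{lmi:drift} is then also necessary for the bound on the drift \cite[Lemmas~2 and~3]{source}. Those facts motivate the design, and the theorem does not depend on them.
\end{remark}

\section{Conclusion}

For full-rank data with an energy bound on the noise, the three local stability theorems of \cite{source} follow from evaluating their matrix inequalities at explicit vectors. In the resulting identities, $\lambda$ weighs the slack $1-V$ in the state constraint and $\Lambda$ weighs the slack $D$ in the noise bound. Since the programs are unchanged, the controllers and the numerical study of a \'Cuk converter in \cite{source} apply as they are.

\end{document}
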